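# A short proof of the local convergence of the SCF iteration for the sum of the trace ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A,B,C$ be real symmetric matrices with $B$ positive definite. Zhang and Li studied a self-consistent-field (SCF) iteration for maximizing $\mathrm{tr}(V^\top AV)/\mathrm{tr}(V^\top BV)+\mathrm{tr}(V^\top CV)$ over the Stiefel manifold. Their main theorem gives explicit neighborhoods of a fixed point with a positive eigenvalue gap in which convergence is linear if the fixed point spans a nearly invariant subspace of $B$, is quadratic if that subspace is invariant under $B$, and takes one step if it is invariant under both $A$ and $B$. We give a short, self-contained proof of this theorem with the original constants. All three assertions follow from one inequality, obtained by computing in the planes of the canonical angles. The inequality also enlarges the neighborhoods.

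**Keywords** trace ratio, Stiefel manifold, self-consistent-field iteration, local convergence, canonical angles

**MSC(2010)** 65F15, 15A18, 15A42

## 1 Introduction

This note concerns the numerical solution of

$$\max_{V^\top V=I_\ell}\left\{\frac{\mathrm{tr}(V^\top AV)}{\mathrm{tr}(V^\top BV)}+\mathrm{tr}(V^\top CV)\right\},\tag{1.1}$$

in which $1\leqslant\ell<m$, the matrices $A,B,C\in\mathbb R^{m\times m}$ are symmetric, and $B$ is positive definite. Write $\phi_H(V):=\mathrm{tr}(V^\top HV)$ and

$$E(V):=\frac{1}{\phi_B(V)}A-\frac{\phi_A(V)}{[\phi_B(V)]^2}B+C.\tag{1.2}$$

Zhang and Li [8] showed that every global maximizer $\bar V$ spans an eigenspace of $E(\bar V)$ belonging to its $\ell$ largest eigenvalues. In [9] they analyzed the self-consistent-field (SCF) iteration suggested by this condition. Their main theorem [9, Theorem 5.9] assumes an eigenvalue gap at $\bar V$ and a sufficiently small residual of $\bar V$ with respect to $B$. It gives explicit radii for linear convergence and, when the relevant residuals vanish, for quadratic and one-step convergence. The proof rests on eight lemmas, and uses the CS decomposition, trace-norm estimates, Weyl's perturbation theorem and a bound for Sylvester equations.

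Later work treats general eigenvector-dependent eigenvalue problems. Cai, Zhang, Bai and Li [3] obtained convergence rates from the Davis-Kahan $\sin\Theta$ theorem. Upadhyaya, Jarlebring and Rubensson [7] and Bai, Li and Lu [1] characterized the asymptotic rate as a spectral radius. To our knowledge, the argument in [9] has remained the only proof of the theorem with its explicit radii.

Our purpose is to prove the whole theorem, restated as Theorem 4.4, using only the singular value decomposition (SVD) and the elementary bounds on Rayleigh quotients. We test $E(V)$ against two unit vectors, one in the limit subspace and one orthogonal to it. The residuals of $A$ and $B$ then enter directly, and a single inequality (Lemma 4.3) covers all three cases.

The ingredients have precedents. That the off-diagonal block of $E(V)-E(\bar V)$ governs the next error is the viewpoint of [1, 3]. The plane computation in Lemma 4.2 is the one behind the $\tan2\theta$ theorem of Davis and Kahan [4, 5]. The first bound in Lemma 4.1 is a special case of a result of Knyazev and Argentati [6], and the second sharpens [9, Lemma 5.1]. Everything we need from these sources is proved below.

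Section 2 sets up canonical angles and residuals, and Section 3 recalls the iteration. Section 4 contains the proof, and Section 5 concludes.

**Notation.** $\mathbb O^{m\times\ell}$ is the set of real $m\times\ell$ matrices with orthonormal columns, $\mathcal R(V)$ is the column space of $V$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The eigenvalues of a symmetric $H$ are $\lambda_1(H)\geqslant\cdots\geqslant\lambda_m(H)$. A *dominant eigenbasis* of $H$ is any $V\in\mathbb O^{m\times\ell}$ spanning an invariant subspace that belongs to $\lambda_1(H),\dots,\lambda_\ell(H)$.

## 2 Preliminaries

### 2.1 Angles between subspaces

We recall the construction of principal vectors [2]. For $V,\bar V\in\mathbb O^{m\times\ell}$, take an SVD $V^\top\bar V=Z_1\,\mathrm{diag}(c_1,\dots,c_\ell)\,Z_2^\top$. The $c_i\in[0,1]$ are the cosines of the canonical angles. With $s_i:=(1-c_i^2)^{1/2}$,

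$$\|\sin\Theta(V,\bar V)\|_2=\max_i s_i.$$

The columns $v_i$ of $VZ_1$ and $x_i$ of $\bar VZ_2$ are orthonormal bases of $\mathcal R(V)$ and $\mathcal R(\bar V)$. They satisfy $v_i^\top x_i=c_i$, and $v_i^\top x_j=0$ for $i\ne j$. Thus $v_i$ projects orthogonally onto $\mathcal R(\bar V)$ as $c_ix_i$, and $x_i$ projects onto $\mathcal R(V)$ as $c_iv_i$. That is,

$$v_i=c_ix_i+s_iy_i,\qquad c_iv_i-x_i\perp\mathcal R(V),\tag{2.1}$$

where $y_i$ is a unit vector orthogonal to $\mathcal R(\bar V)$, chosen arbitrarily if $s_i=0$.

### 2.2 Spread and residual

For a symmetric $H$, put

$$\mathrm{spr}(H):=\lambda_1(H)-\lambda_m(H),\qquad R_H:=H\bar V-\bar V(\bar V^\top H\bar V)=(I-\bar V\bar V^\top)H\bar V.$$

If $x\in\mathcal R(\bar V)$ and $y\perp\mathcal R(\bar V)$ are unit vectors, then $y^\top Hx=y^\top R_H\bar V^\top x$, and hence

$$|y^\top Hx|\leqslant\|R_H\|_2\leqslant\|H\|_2,\qquad|x^\top Hx-y^\top Hy|\leqslant\mathrm{spr}(H).\tag{2.2}$$

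We have $\mathrm{spr}(A)\leqslant2\|A\|_2$ and, because $B$ is positive definite, $\mathrm{spr}(B)\leqslant\|B\|_2$.

## 3 Self-consistent-field iteration

Starting from $V_0\in\mathbb O^{m\times\ell}$, the iteration [9, Algorithm 3.1] is

$$V_{k+1}=\text{a dominant eigenbasis of }E(V_k),\qquad k=0,1,\dots\tag{3.1}$$

Any choice of eigenbasis is allowed. We omit the stopping test, which only truncates the sequence.

The constants in its analysis are those of [9]. Let $\omega_B$ and $\Omega_B$ be the sums of the $\ell$ smallest and of the $\ell$ largest eigenvalues of $B$. Let $\Omega_A$ be the larger in absolute value of the two corresponding sums for $A$, taken with positive sign. Since $\phi_H(V)$ is a combination of the eigenvalues of $H$ with weights in $[0,1]$ that add up to $\ell$,

$$0<\omega_B\leqslant\phi_B(V)\leqslant\Omega_B,\qquad|\phi_A(V)|\leqslant\Omega_A.\tag{3.2}$$

Define

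$$\chi_1=\frac{2\ell\|A\|_2}{\omega_B^2},\qquad\chi_2=\frac{2\ell\Omega_B(2\Omega_A\|B\|_2+\Omega_B\|A\|_2)}{\omega_B^4},\qquad\chi=(\chi_1+\chi_2)\|B\|_2,$$

$$\tau_1=\sqrt2\chi_1+\chi_2,\qquad\tau_2=2\chi_1\|B\|_2,\qquad\tau_3=2\sqrt2\chi,\qquad\kappa=\chi+\sqrt2\chi_2\|B\|_2.$$

Here $\tau_1,\tau_2,\tau_3$ are the numbers in [9, (5.16) and (5.30)], written more compactly, and $\kappa$ is an abbreviation.

If $A=0$, then $E(V)\equiv C$, and the iteration ends in one step from any start whenever $\lambda_\ell(C)>\lambda_{\ell+1}(C)$. We therefore take $A\ne0$, which makes all these constants positive.

## 4 Local convergence for the general case

Throughout this section, $V,V_+,\bar V\in\mathbb O^{m\times\ell}$ and

$$\epsilon=\|\sin\Theta(V,\bar V)\|_2,\qquad\epsilon_+=\|\sin\Theta(V_+,\bar V)\|_2.$$

**Lemma 4.1.** *For every symmetric $H$,*

$$|\phi_H(V)-\phi_H(\bar V)|\leqslant\ell\epsilon\,\min\{\mathrm{spr}(H),\ 2\|R_H\|_2+\mathrm{spr}(H)\,\epsilon\}.$$

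*Proof.* The difference of the traces is $\sum_{i=1}^\ell(v_i^\top Hv_i-x_i^\top Hx_i)$. Drop the index $i$, and let $\mu=[\lambda_1(H)+\lambda_m(H)]/2$. Each term can be written in two ways:

$$(v-x)^\top(H-\mu I)(v+x)\quad\text{and}\quad2cs\,y^\top Hx+s^2(y^\top Hy-x^\top Hx).$$

The first is at most $s\,\mathrm{spr}(H)$ in modulus, because $\|H-\mu I\|_2=\mathrm{spr}(H)/2$ and $\|v-x\|_2\|v+x\|_2=2s$. The second is at most $2s\|R_H\|_2+s^2\,\mathrm{spr}(H)$ in modulus, by (2.2). Finally, $s\leqslant\epsilon$. □

**Lemma 4.2.** *If $V_+$ is a dominant eigenbasis of a symmetric matrix $G$, then there are unit vectors $x\in\mathcal R(\bar V)$ and $y\perp\mathcal R(\bar V)$ such that*

$$(x^\top Gx-y^\top Gy)\,\epsilon_+\leqslant|y^\top Gx|.\tag{4.1}$$

*Proof.* We may assume $\epsilon_+>0$. Apply (2.1) to $V_+$ and $\bar V$, and take the vectors $v=cx+sy$ of the largest angle, so that $s=\epsilon_+$. The unit vector $w:=cy-sx$ is orthogonal to $\mathcal R(V_+)$, since $sw=cv-x$. As $\mathcal R(V_+)$ is a dominant invariant subspace,

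$$w^\top Gv=0,\qquad g:=v^\top Gv-w^\top Gw\geqslant0.$$

Substituting $x=cv-sw$ and $y=sv+cw$ gives

$$x^\top Gx-y^\top Gy=(c^2-s^2)g,\qquad y^\top Gx=csg.$$

Now (4.1) follows from $c^2-s^2\leqslant c$. □

**Lemma 4.3.** *Let $\bar V$ be a dominant eigenbasis of $E(\bar V)$, and put $\delta:=\lambda_\ell(E(\bar V))-\lambda_{\ell+1}(E(\bar V))$. If $V_+$ is a dominant eigenbasis of $E(V)$, then*

$$(\delta-\chi\epsilon)\,\epsilon_+\leqslant(\chi_1+\chi_2)\|R_B\|_2\,\epsilon+\frac{\ell\|B\|_2\|R_A\|_2}{\omega_B^2}\,\epsilon^2.\tag{4.2}$$

*Proof.* Let $a,b$ be the values of $\phi_A,\phi_B$ at $V$, and $\bar a,\bar b$ their values at $\bar V$. Then $G:=E(V)=E(\bar V)+\alpha A+\beta B$, where

$$\alpha=\frac{\bar b-b}{b\bar b},\qquad\beta=\frac{\bar a}{\bar b^2}-\frac a{b^2}=\frac{\bar a-a}{b^2}-\bar a\Big(\frac1b+\frac1{\bar b}\Big)\alpha.$$

Lemma 4.1 and (3.2) give

$$|\alpha|\leqslant\frac{\ell\epsilon}{\omega_B^2}\min\{\|B\|_2,\ 2\|R_B\|_2+\|B\|_2\epsilon\},\qquad|\beta|\leqslant\Big(\frac{2\ell\|A\|_2}{\omega_B^2}+\frac{2\ell\Omega_A\|B\|_2}{\omega_B^3}\Big)\epsilon\leqslant\chi_2\epsilon,$$

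the last step because $\omega_B\leqslant\Omega_B$.

Take $x,y$ from Lemma 4.2. The hypothesis on $\bar V$ yields $x^\top E(\bar V)x-y^\top E(\bar V)y\geqslant\delta$ and $y^\top E(\bar V)x=0$. So, by (2.2),

$$x^\top Gx-y^\top Gy\geqslant\delta-2|\alpha|\|A\|_2-|\beta|\|B\|_2\geqslant\delta-\chi\epsilon,$$

$$|y^\top Gx|\leqslant|\alpha|\|R_A\|_2+|\beta|\|R_B\|_2\leqslant\chi_1\|R_B\|_2\epsilon+\frac{\ell\|B\|_2\|R_A\|_2}{\omega_B^2}\epsilon^2+\chi_2\|R_B\|_2\epsilon.$$

The first line uses the first bound on $|\alpha|$. The second line uses the second bound and $\|R_A\|_2\leqslant\|A\|_2$. Insert both lines into (4.1). □

**Theorem 4.4** (Zhang and Li [9, Theorem 5.9]). *Let $\bar V$ and $\delta$ be as in Lemma 4.3, let $\{V_k\}$ be generated by* (3.1)*, and write $\epsilon_k=\|\sin\Theta(V_k,\bar V)\|_2$.*

1. *Let $t,\nu\in(0,1)$. If*
$$\|R_B\|_2\leqslant\frac{t\nu\delta}{\tau_1}\quad\text{and}\quad\epsilon_0<\frac{(1-t)\nu\delta}{\tau_2+\nu\kappa},$$
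*then $\epsilon_{k+1}\leqslant\nu\epsilon_k$ for all $k\geqslant0$. Hence $\mathcal R(V_k)\to\mathcal R(\bar V)$ at least linearly.*

2. *If $R_B=0$ and $\epsilon_0<\delta/(\tau_2+\kappa)$, then $\mathcal R(V_k)\to\mathcal R(\bar V)$ quadratically, with*
$$\epsilon_{k+1}\leqslant\frac{\tau_2}{\delta-\kappa\epsilon_k}\,\epsilon_k^2\quad\text{for all }k\geqslant0.$$

3. *If $R_A=R_B=0$ and $\epsilon_0<2\delta/\big(\chi+\sqrt{\chi^2+4\tau_3\delta}\big)$, then $\mathcal R(V_1)=\mathcal R(\bar V)$.*

*Proof.* Since $\chi\leqslant\kappa$, $\chi_1+\chi_2\leqslant\tau_1$ and $\ell\|B\|_2\|R_A\|_2/\omega_B^2\leqslant\tau_2/4$, Lemma 4.3 implies

$$(\delta-\kappa\epsilon_k)\,\epsilon_{k+1}\leqslant(\tau_1\|R_B\|_2+\tau_2\epsilon_k)\,\epsilon_k.\tag{4.3}$$

For item 1, suppose $\epsilon_k\leqslant\epsilon_0$. The two hypotheses add up to

$$0\leqslant\tau_1\|R_B\|_2+\tau_2\epsilon_k<\nu(\delta-\kappa\epsilon_k).$$

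So (4.3) gives $\epsilon_{k+1}\leqslant\nu\epsilon_k\leqslant\epsilon_0$, and the claim follows by induction.

For item 2, the hypothesis says that $\delta-\kappa\epsilon_0>\tau_2\epsilon_0$, so $q:=\tau_2\epsilon_0/(\delta-\kappa\epsilon_0)\in[0,1)$. If $\epsilon_k\leqslant\epsilon_0$, then (4.3) gives

$$\epsilon_{k+1}\leqslant\frac{\tau_2\epsilon_k^2}{\delta-\kappa\epsilon_k}\leqslant\frac{\tau_2\epsilon_k^2}{\delta-\kappa\epsilon_0}\leqslant q\epsilon_k.$$

By induction this holds for every $k$. Thus $\epsilon_k\to0$, and the convergence is quadratic.

For item 3, the hypothesis implies $\epsilon_0<\delta/\chi$, while the right-hand side of (4.2) is zero. Hence $\epsilon_1=0$. □

**Remark 4.5.** Items 1 and 2 use only (4.3). They therefore remain true with $\kappa$, $\tau_1$, $\tau_2$ replaced by the smaller numbers $\chi$, $\chi_1+\chi_2$, $\tau_2/4$. The proof of item 3 needs only $\epsilon_0<\delta/\chi$. All three neighborhoods are thus enlarged.

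**Remark 4.6.** The proof in [9] estimates the blocks $\bar V_\perp^\top HV_+$ for $H\in\{A,B\}$, where $\bar V_\perp$ is an orthonormal basis of $\mathcal R(\bar V)^\perp$. Comparing these blocks with $R_H$ brings $\epsilon_+$ back into the upper bound. This is the source of the term $\sqrt2\chi_2\|B\|_2$, of the constant $\tau_3$, and of a separate set of estimates for item 3. In (4.1) both vectors are tied to $\bar V$, so no such comparison is needed.

**Remark 4.7.** The constants in [9] are derived from the bound $|\phi_H(V)-\phi_H(\bar V)|\leqslant2\|H\|_2\sum_is_i$ in [9, (5.9b)], although [9, Lemma 4.2] supplies it only with $2\sqrt2$ in place of $2$. The proof of Lemma 4.1 above gives $\mathrm{spr}(H)\sum_is_i$, which justifies the factor $2$.

## 5 Concluding remarks

The linear, quadratic and one-step convergence results of [9, Theorem 5.9] are three readings of the inequality (4.2). Its linear term vanishes when $R_B=0$, and its quadratic term vanishes when $R_A=0$. Its proof needs no gap for $E(V)$ and no perturbation theorem for eigenvalues. As in [9], the convergence statements are local and give sufficient conditions only. For the exact asymptotic rate we refer to [1, 7].
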